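# The Lyapunov Iteration for a Stochastic Riccati Equation: Linear Convergence or a Rational Power Law

Claude

*Autonomous unpublished manuscript*

The maximal solution $X_+$ of a Riccati equation with state-dependent noise can be computed by an iteration that solves one Lyapunov equation per step. We determine how its error decays under the standard hypotheses: the Riccati inequality is solvable, and the initial matrix is stabilizing with negative semidefinite residual. Either the convergence is at least R-linear, or $k^\alpha(X_k-X_+)$ tends to a nonzero limit for some rational $\alpha$. A spectral condition decides between the two cases, and neither $\alpha$ nor the limit depends on the initial matrix. For $n\times n$ equations, $2^{1-n}\le\alpha\le1$, and the lower bound is attained. As $n$ varies, every rational number in $(0,1]$ occurs as $\alpha$.

## 1. Introduction

Throughout, $\mathcal H$ is the real space of $n\times n$ Hermitian matrices, with the semidefinite order and the inner product $\langle X,Y\rangle=\operatorname{trace}(XY)$. The spectral norm is $\|\cdot\|$ and the spectral radius is $\rho(\cdot)$. A matrix or linear operator is *stable* if its eigenvalues have negative real parts, and *almost stable* if they have nonpositive real parts. The letter $c$ denotes positive constants that may change from one occurrence to the next.

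We study the equation

$$\mathcal R(X)=A^*X+XA+\Pi(X)+C-XDX=0. \tag{1.1}$$

Here $C\in\mathcal H$, $D\ge0$, and the linear operator $\Pi:\mathcal H\to\mathcal H$ is positive, that is, it preserves positive semidefiniteness. A matrix $X\in\mathcal H$ is *stabilizing* if the derivative

$$\mathcal R'_X(H)=(A-DX)^*H+H(A-DX)+\Pi(H)$$

is stable. The basic existence result is due to Damm and Hinrichsen.

**Theorem 1.1.** (cf. [5]) *Suppose that $\mathcal R(X)\ge0$ has a solution and that a stabilizing matrix exists. Then (1.1) has a solution $X_+$ such that $X_+\ge X$ whenever $\mathcal R(X)\ge0$, and $\mathcal R'_{X_+}$ is almost stable. One Newton step from a stabilizing matrix gives a stabilizing $X_0$ with $\mathcal R(X_0)\le0$.*

Since Newton steps are costly for (1.1), Guo [10] proposed the *Lyapunov iteration*

$$(A-DX_k)^*X_{k+1}+X_{k+1}(A-DX_k)=-\Pi(X_k)-X_kDX_k-C. \tag{1.2}$$

**Theorem 1.2.** (cf. [10]) *Suppose that $\mathcal R(X)\ge0$ has a solution, that $X_0$ is stabilizing, and that $\mathcal R(X_0)\le0$. Then the iterates of (1.2) decrease to $X_+$. For all $k$, $\mathcal R(X_k)\le0$ and $A-DX_k$ is stable.*

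It is also proved in [10] that the convergence is linear when $\mathcal R'_{X_+}$ is stable. The singular case is illustrated there by examples, two with sublinear and one with linear convergence. For $\Pi=0$, Guo and Lancaster [11] analysed the singular case when the imaginary eigenvalues of $A-DX_+$ are semisimple. Huang, Kuo, Li and Lin [12] treat related iterations for more general equations, under assumptions that make the solution stabilizing. We know of no general rate for (1.2) in the singular case with $\Pi\neq0$.

This paper asks which rates are possible. Under the hypotheses of Theorem 1.2 we prove the following.

- The convergence is at least R-linear if and only if $\mathcal R'_{X_+}+\eta\Pi$ is almost stable for some $\eta>0$.
- Otherwise $k^\alpha(X_k-X_+)\to W\ne0$ for a rational $\alpha\in[2^{1-n},1]$.
- The value $2^{1-n}$ is attained for each $n$, and each rational number in $(0,1]$ is attained for some $n$.

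The closest earlier results concern the nonnegative orthant. For decomposable critical branching processes with finite variance, Foster and Ney [8] found decay exponents that are powers of $1/2$. A similar chain of square roots slows down Newton's method in [7]. In the matrix problem, exponents such as $1/3$ and $2/3$ appear as well.

Our method compares $k$ steps of (1.2) with an error equation in which $\Pi$ is multiplied by $1+1/k$. The idea of comparing an iteration with a semialgebraic discounted problem comes from stochastic games [1, 3], where it yields linear growth rates. We also use implicit approximation in the manner of Crandall and Liggett [4], a bound from model reduction [9], and facial reduction as in Sturm [15].

## 2. Convergence rate of an order-preserving iteration

We will use the following facts on semialgebraic sets and functions (see [2, 6]).

- Sets defined from semialgebraic data by first-order formulas are semialgebraic.
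- A semialgebraic family of nonempty sets has a semialgebraic selection.
- As $t\to0+$ or $t\to\infty$, a real semialgebraic function of $t$ is eventually monotone. It is eventually zero or asymptotic to a nonzero multiple of a rational power of $t$.
- A continuous semialgebraic function on a compact set is Hölder continuous.

Let $\mathcal P$ be the cone of $r\times r$ positive definite matrices. The Thompson metric

$$d(X,Y)=\min\{t\ge0:\ e^{-t}Y\le X\le e^tY\}$$

is complete on $\mathcal P$, induces the usual topology, and is invariant under congruence. Considering the eigenvalues of $Y^{-1}X$ gives

$$d(X,Y)\le\log\det X-\log\det Y\qquad(X\ge Y). \tag{2.1}$$

A map $\Phi$ is *subhomogeneous* if $\Phi(\theta X)\ge\theta\Phi(X)$ for $0<\theta\le1$. An order-preserving subhomogeneous map of $\mathcal P$ into itself is nonexpansive for $d$ (see [14]).

**Theorem 2.1.** *Let $\Phi:\mathcal P\to\mathcal P$ be semialgebraic, order-preserving and subhomogeneous. Let $U_{k+1}=\Phi(U_k)$, and assume that $U_0-U_1\in\mathcal P$, $U_k\to0$ and $(\det U_k)^{1/k}\to1$. Then the following hold.*

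1. *For small $\eta>0$, the set $\{Y\in\mathcal P: Y\le U_0,\ Y\le(1+\eta)\Phi(Y)\}$ has a greatest element $Y(\eta)$.*
2. *In a suitable orthonormal basis there is $\Lambda=\operatorname{diag}(a_1,\dots,a_r)$, with rational $0<a_1\le\dots\le a_r$, such that $\eta^{-\Lambda/2}Y(\eta)\eta^{-\Lambda/2}$ has a limit in $\mathcal P$ as $\eta\to0$.*
3. *The sequence $k^{\Lambda/2}U_kk^{\Lambda/2}$ has a limit in $\mathcal P$.*

*Proof.* The sequences $U_k$ and $\lambda_k=d(U_k,U_{k+1})>0$ are nonincreasing. By (2.1), $k\lambda_k\le\log\det U_0-\log\det U_k=o(k)$. Thus $\lambda_k\to0$, and the set in item 1 contains $U_k$ for large $k$.

For small $\eta$ we have $(1+\eta)\Phi(U_0)\le U_0$. The iterates of $(1+\eta)\Phi$ starting at $U_0$ then decrease and dominate every member of that set. Their limit is a fixed point in $\mathcal P$, which proves item 1.

The function $Y(\eta)$ is semialgebraic and nondecreasing. By induction,

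$$U_k\ge(1+\eta)^{-k}Y(\eta), \tag{2.2}$$

so $Y(\eta)\to0$ as $\eta\to0$. For $x\ne0$, the function $x^*Y(\eta)x$ has exact order $\eta^{a(x)}$, where $a(x)$ is positive and rational. The sets $\{x:a(x)\ge t\}\cup\{0\}$ are nested subspaces. Choose an orthonormal basis $\{e_i\}$ adapted to them, and put $a_i=a(e_i)$.

The matrix $\eta^{-\Lambda/2}Y(\eta)\eta^{-\Lambda/2}$ is semialgebraic, and it is bounded by the Cauchy–Schwarz inequality. So it has a limit $G_0\ge0$, and $x^*G_0x>0$ for each eigenvector $x$ of $\Lambda$. For $0<\theta<1$, the inequality $Y(\theta\eta)\le Y(\eta)$ gives $\theta^{\Lambda/2}G_0\theta^{\Lambda/2}\le G_0$. Hence $\ker G_0$ is invariant under $\Lambda$, and must be zero. This proves item 2. In particular, $\det Y(\eta)$ has exact order $\eta^b$ with $b=\operatorname{trace}\Lambda$.

We next bound $\lambda_k$. For large $k$, item 1 gives $U_k\le Y(2\lambda_k)$, and (2.2) gives $U_{2k}\ge e^{-1}Y(1/(2k))$. Therefore

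$$k\lambda_{2k}\le\log\det U_k-\log\det U_{2k}\le c+b\log(k\lambda_k).$$

The numbers $\mu_j=2^j\lambda_{2^j}$ thus satisfy $\mu_{j+1}\le c+\mu_j/2$, and are bounded. Consequently, for large $k$,

$$\lambda_k\le c/k,\qquad e^{-1}Y(1/k)\le U_k\le Y(c/k). \tag{2.3}$$

So the matrices $\tilde U_k=k^{\Lambda/2}U_kk^{\Lambda/2}$, $k\geq1$, lie in a compact subset of $\mathcal P$.

To prove that they converge, we approximate $U_k$ by a semialgebraic function of $k$. For large real $h$, put $V_0=Y(1/h)$ and choose $V_j\in\mathcal P$ with $V_j\le U_0$ and

$$V_j=\tfrac1hV_{j-1}+\bigl(1-\tfrac1h\bigr)\Phi(V_j),\qquad j=1,\dots,m. \tag{2.4}$$

Brouwer's theorem on the set $\{V: V_{j-1}/h\le V\le U_0\}$ shows that this is possible. For fixed $m$, the choice can be made semialgebraic in $h$.

Uniformly in large $h$,

$$V_0\le c(1+k/h)^bU_k\quad(k\ge0),\qquad V_0\ge U_k\quad(k\ge ch). \tag{2.5}$$

The first inequality follows from (2.2) if $k\le h$. If $k>h$, it follows from (2.3) and from (2.1) applied to $Y(1/h)\ge Y(1/k)$. The second follows from (2.3).

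Fix $0<s<1/2$, and set $u=(h-1)/(h-1-s)$ and $v=(h-1)/(h-1+s)$. We claim that there is $K\ge1$, independent of $h$ and $m$, such that

$$\bigl(1-K(1-s)^{-j}v^k\bigr)U_k\le V_j\le\bigl(1+K(1+s)^{-j}u^k\bigr)U_k \tag{2.6}$$

for $0\le j\le m$ and $k\ge0$.

For $j=0$ this follows from (2.5), since $u\ge e^{s/h}$ and $v\ge e^{-1/h}$. For $k=0$ it follows from $0\le V_j\le U_0$. For the induction step, note that $V_j\le tU_{k-1}$ with $t\ge1$ implies $\Phi(V_j)\le tU_k$. Likewise, $V_j\ge tU_{k-1}$ with $t\le1$ implies $\Phi(V_j)\ge tU_k$. Now insert the cases $(j-1,k)$ and $(j,k-1)$ in (2.4), and use

$$\frac{1+s}h+\Bigl(1-\frac1h\Bigr)\frac1u=\frac{1-s}h+\Bigl(1-\frac1h\Bigr)\frac1v=1.$$

This proves (2.6).

Take $h=k/m$, $k_-=\lfloor(1-s)k\rfloor$ and $k_+=\lceil(1+s)k\rceil$. As $k\to\infty$,

$$(1+s)^{-m}u^{k_-}\to\Bigl(\frac{e^{s(1-s)}}{1+s}\Bigr)^m,\qquad(1-s)^{-m}v^{k_+}\to\Bigl(\frac{e^{-s(1+s)}}{1-s}\Bigr)^m.$$

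Both bases are less than 1. We can therefore fix $m$ so that $(1-s)U_{k_+}\le V_m(k/m)\le(1+s)U_{k_-}$ for large $k$. By (2.3), $d(V_m(k/m),U_k)\le cs$ for large $k$, with $c$ independent of $s$.

The semialgebraic function $t^{\Lambda/2}V_m(t/m)t^{\Lambda/2}$ thus stays in a compact subset of $\mathcal P$ at large integers $t$. So it has a limit in $\mathcal P$, and $\limsup_{k,l\to\infty}d(\tilde U_k,\tilde U_l)\le2cs$. Since $s$ is arbitrary, item 3 follows. □

## 3. Convergence rate of the iteration (1.2)

The hypotheses of Theorem 1.2 are in force from now on. We will need two facts from [5].

**Lemma 3.1.** *Let $\mathcal K(H)=B^*H+HB$ and let $\Psi$ be a positive operator.*

1. *$\mathcal K+\Psi$ is stable if and only if $\mathcal K$ is stable and $\rho(\mathcal K^{-1}\Psi)<1$.*
2. *The largest real part of an eigenvalue of $\mathcal K+\Psi$ is itself an eigenvalue, with a positive semidefinite eigenvector.*

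Put $F=A-DX_+$, $E_k=X_k-X_+$ and $\Delta_k=E_k-E_{k+1}$, and define

$$\mathcal L(H)=F^*H+HF,\qquad\mathcal L_k(H)=\mathcal L(H)-E_kDH-HDE_k,\qquad\mathcal T=\mathcal L+\Pi=\mathcal R'_{X_+}.$$

Since $F-DE_k$ is stable, $-\mathcal L_k^{-1}$ is positive. The iteration gives

$$\mathcal L_k(E_{k+1})=-\Pi(E_k)-E_kDE_k,\qquad\mathcal L_k(\Delta_k)=\mathcal R(X_k). \tag{3.1}$$

Our comparison equation is

$$\mathcal R_\eta(H):=\mathcal L(H)+(1+\eta)\Pi(H)-HDH=0. \tag{3.2}$$

It is of type (1.1), it has the solution $0$, and $E_0$ is stabilizing for it when $\eta\ge0$ is small. Let $Z(\eta)$ be its maximal solution. This is a semialgebraic function of $\eta$, and it does not depend on $X_0$. Since $\mathcal R_0(H)=\mathcal R(X_++H)$,

$$\mathcal R_0(H)\ge0\quad\Longrightarrow\quad H\le0. \tag{3.3}$$

**Lemma 3.2.** *$Z(\eta)$ decreases to $0$ as $\eta\downarrow0$. For small $\eta>0$, its kernel $\mathcal N$ is independent of $\eta$, and $(1+\eta)Z(\eta)\le E_0$.*

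*Proof.* We have $Z(\eta)\ge0$ and $\mathcal R_{\eta'}(Z(\eta))\ge0$ for $\eta'>\eta$. So $Z$ is nondecreasing, and its limit at $0$ vanishes by (3.3). The kernels are nested, hence constant for small $\eta$.

Let $\mathcal M=-\mathcal L_0^{-1}\Pi$ and $N=-\mathcal L_0^{-1}(E_0DE_0)\ge0$. By Lemma 3.1, $\rho(\mathcal M)<1$. By (3.1), $\mathcal M(E_0)+N=E_1\le E_0$, so $\mathcal M^j(N)\le E_0$ for all $j$. For $Z=Z(\eta)$,

$$\mathcal L_0(Z)+(1+\eta)\Pi(Z)+E_0DE_0=(Z-E_0)D(Z-E_0)\ge0.$$

Thus $Z\le(1+\eta)\mathcal M(Z)+N$, and $Z\le\sum_j(1+\eta)^j\mathcal M^j(N)$ for small $\eta$. It follows that $\ker E_0\subset\mathcal N$. Since $Z(\eta)\to0$, the last assertion follows. □

For $Q\ge0$, let $\Gamma(Q)\ge0$ be the maximal solution of $\mathcal L(Y)-YDY+Q=0$. By Theorem 1.1 with $\Pi=0$, it dominates every solution of the corresponding inequality. Hence $\Gamma$ is order-preserving and subhomogeneous.

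The maximal solution of a stabilizable Riccati equation with $\Pi=0$ depends continuously on the coefficients, on the set where it exists [13, Chapter 11]. Being semialgebraic, $\Gamma$ is therefore Hölder continuous on bounded sets.

Put $\Phi(H)=\Gamma(\Pi(H))$ for $H\ge0$. By (3.1), $\mathcal L_k(E_{k+1}-\Phi(E_k))=-(E_k-\Phi(E_k))D(E_k-\Phi(E_k))$. Therefore

$$\Phi(E_k)\le E_{k+1}. \tag{3.4}$$

The next lemma gives an approximate converse when the step is relatively short. It does not require $F$ to be stable.

**Lemma 3.3.** *There are $c,\varepsilon_0>0$, independent of $k$, with the following property. Suppose that $\Delta_k\le\lambda E_k+\varepsilon I$, where $0\le\lambda\le1/(16n^2)$ and $0<\varepsilon\le\varepsilon_0$. Put $\sigma=\varepsilon^{1/(2n)}$. Then $8n^2\lambda+c\sigma\le1$, and some $Y\in\mathcal H$ satisfies*

$$\mathcal L(Y)-YDY+\Pi(E_k)+c\sigma I\ge0,\qquad Y\ge E_{k+1}-(8n^2\lambda+c\sigma)\Delta_k.$$

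*Proof.* Let $Q=-\mathcal R(X_k)\ge0$ and $B=F-DE_k-\sigma I$. Consider the stable system

$$\dot x=Bx+D^{1/2}u,\qquad y=Q^{1/2}x.$$

Its Gramians are defined by $BW_c+W_cB^*=-D$ and $B^*W_o+W_oB=-Q$. By (3.1), $W_o\le\Delta_k$. The matrices $F-DE_k$ are stable and bounded, so their Schur forms give $\|e^{t(F-DE_k)}\|\le c(1+t)^{n-1}$ for $t\geq0$. Hence $\|W_c\|\le c\sigma^{1-2n}$.

Adding the two equations in (3.1) shows that $B^*E_k+E_kB\le-E_kDE_k$. Thus $\frac d{dt}x^*E_kx\le|u|^2$ along trajectories. The input $u(t)=D^{1/2}e^{-tB^*}z$, $t\le0$, has energy $z^*W_cz$ and steers the system from rest to $W_cz$. So $W_cE_kW_c\le W_c$, which gives $W_c^{1/2}E_kW_c^{1/2}\le I$. We conclude that

$$W_c^{1/2}W_oW_c^{1/2}\le(\lambda+c\sigma)I.$$

The square roots of the eigenvalues of the left side are the Hankel singular values of the system. The $L^2$ gain $\gamma$ of a stable system is at most twice their sum [9]. Therefore $\gamma^2\le4n^2(\lambda+c\sigma)\le1/2$ if $\varepsilon_0$ is small.

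Since $\gamma<1$, the bounded real lemma [16] gives $N\ge0$ such that $B^*N+NB+NDN+Q=0$ and $B+DN$ is stable. Apply the feedback $u=D^{1/2}Nx$ with $x(0)=z$. Integrating $\frac d{dt}x^*Nx=|u|^2-|y|^2$, we find

$$z^*Nz=\|y\|_{L^2}^2-\|u\|_{L^2}^2\le\bigl((z^*W_oz)^{1/2}+\gamma\|u\|_{L^2}\bigr)^2-\|u\|_{L^2}^2\le\frac{z^*W_oz}{1-\gamma^2}.$$

Thus $N\le(1+2\gamma^2)\Delta_k$. The matrix $Y=E_k-N$ satisfies

$$\mathcal L(Y)-YDY+\Pi(E_k)=-Q-\mathcal L_k(N)-NDN=-2\sigma N.$$

The lemma follows, after decreasing $\varepsilon_0$ if necessary. □

Let $P$ be the orthogonal projection onto $\mathcal N^\perp$, and let $r$ be its rank. We write $\tau_k$ for sequences of the form $c\,\omega^k$ with $0<\omega<1$. Both $c$ and $\omega$ may change between occurrences.

**Lemma 3.4.** $\|E_k-PE_kP\|\le\tau_k$.

*Proof.* Fix a small $\eta\in(0,1)$. Then fix $0<\lambda\le1/(16n^2)$ with $(1+\eta)(1-2\lambda)\ge1$, and let $\varepsilon>0$ be small.

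If the inequality $\Delta_j\le\lambda(E_j+\varepsilon I)$ fails, then $\det(E_{j+1}+\varepsilon I)\le(1-\lambda)\det(E_j+\varepsilon I)$. These determinants are at least $\varepsilon^n$. So the inequality holds for some $j\le c\log(1/\varepsilon)$.

For this $j$, Lemma 3.3 gives $Y\ge E_j-2\Delta_j$, whence $E_j\le(1+\eta)Y+\varepsilon I$. Its first inequality then yields $\mathcal R_\eta(Y)+c\sigma I\ge0$.

The maximal solution of $\mathcal R_\eta(H)+tI=0$ is semialgebraic in $t$ and decreases to $Z(\eta)$ as $t\downarrow0$. Hence $Y\le Z(\eta)+c\varepsilon^\theta I$ for some fixed $\theta\in(0,1]$. Since $E_k$ decreases,

$$\|(I-P)E_k(I-P)\|\le c\varepsilon^\theta\qquad\text{for all }k\ge c\log(1/\varepsilon).$$

So this block decays geometrically. Since $0\le E_k\le E_0$, the off-diagonal blocks do too. □

We can now describe the whole error matrix.

**Theorem 3.5.** *Assume the hypotheses of Theorem 1.2. There are an orthonormal basis, rational numbers $0<a_1\le\dots\le a_r$, and an $r\times r$ positive definite matrix $G$, all independent of $X_0$, such that*

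$$\lim_{k\to\infty}k^{(a_i+a_j)/2}(X_k-X_+)_{ij}=G_{ij},\qquad i,j\le r.$$

*All other entries of $X_k-X_+$ decay geometrically. In particular:*

1. *If $r=0$, then $\limsup_{k\to\infty}\|X_k-X_+\|^{1/k}<1$.*
2. *If $r>0$ and $\alpha=a_1$, then $k^\alpha(X_k-X_+)\to W\ne0$, and $\|Z(\eta)\|$ has exact order $\eta^\alpha$.*

*Proof.* By Lemma 3.4, we may assume $r>0$ and consider only $\hat E_k=PE_kP$. Identify $\mathcal P$ with the set of positive semidefinite matrices whose kernel is $\mathcal N$.

We first verify the hypotheses of Theorem 2.1. Let $Y(\eta)=(1+\eta)Z(\eta)$. If $0\le Y\le(1+\eta)\Phi(Y)$, then $\mathcal R_\eta(\Phi(Y))\ge0$. Hence $\Phi(Y)\le Z(\eta)$ and $Y\le Y(\eta)$. Also $\Phi(Y(\eta))\ge Z(\eta)$, by the maximality in the definition of $\Gamma$. Taking $Y=Y(\eta)$ in the preceding observation gives $\Phi(Y(\eta))=Z(\eta)$. Each element of $\mathcal P$ lies between two positive multiples of $Y(\eta)$, so $\Phi$ maps $\mathcal P$ into itself.

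By Lemma 3.2, we can fix a small $\eta_0$ with $U_0:=Y(\eta_0)\le E_0$. Let $U_{k+1}=\Phi(U_k)$. Then $U_0-U_1\in\mathcal P$, and (3.4) gives $U_k\le E_k\to0$. For $0<\eta\le\eta_0$ we have $U_k\ge(1+\eta)^{-k}Y(\eta)$, so $(\det U_k)^{1/k}\to1$. Here and below, determinants are taken on $\mathcal N^\perp$.

Thus Theorem 2.1 applies, with the same $Y(\eta)$. Let $G=\lim k^{\Lambda/2}U_kk^{\Lambda/2}$. One choice of $U_0$ serves for any two initial matrices. It is therefore enough to prove that $d(\hat E_k,U_k)\to0$.

Since $\hat E_k\ge U_k\ge ck^{-a_r}P$, additive errors $\tau_kP$ can be replaced by factors $e^{\tau_k}$. From (3.4), Lemma 3.4 and the Hölder continuity of $\Gamma$, we get

$$\Phi(\hat E_k)\le e^{\tau_k}\hat E_{k+1}. \tag{3.5}$$

Put $\delta_k=d(\hat E_k,\hat E_{k+1})$, and suppose that $k$ is large and $\delta_k\le1/(16n^2)$. Then $\Delta_k\le\delta_kE_k+\tau_kI$, so Lemma 3.3 applies. Its matrix $Y$ satisfies

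$$Y\le\Gamma(\Pi(E_k)+\tau_kI)\le\Phi(\hat E_k)+\tau_kI.$$

Since $P\Delta_kP\le2\delta_k\hat E_{k+1}$, the lower bound for $Y$ gives

$$\hat E_{k+1}\le e^{c\delta_k^2+\tau_k}\Phi(\hat E_k)\le e^{\delta_k+c\delta_k^2+\tau_k}\Phi(\hat E_{k+1}). \tag{3.6}$$

Combining this with (3.5) at index $k+1$, we obtain, for such $k$,

$$\delta_{k+1}\le\delta_k+c\delta_k^2+\tau_k. \tag{3.7}$$

We now show that $\sum\delta_k^2<\infty$. By (2.1) and the lower bound for $\hat E_k$, we have $\sum_{j<k}\delta_j\le c\log k$. So $\delta_j\le ck^{-1}\log k$ for some $j\in[k/2,k)$. For this $j$, (3.6) and the maximality of $Y(\eta)$ yield

$$\hat E_k\le\hat E_{j+1}\le Y(ck^{-1}\log k).$$

On the other hand, $\hat E_{4k}\ge e^{-1}Y(1/(4k))$. Using (2.1) again,

$$\sum_{k\le j<4k}\delta_j\le c\log\log k.$$

Choose $l\in[k,2k)$ with $\delta_l\le ck^{-1}\log\log k$. Induction with (3.7) gives, for $l\le j\le4k$,

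$$\delta_j\le\Bigl(\delta_l+\sum_{i\ge k}\tau_i\Bigr)\exp\Bigl(c\sum_{l\le i<j}\delta_i\Bigr)\le\frac{(\log k)^c}k.$$

For large $k$, this bound also maintains the smallness condition needed for (3.7). Hence $\sum\delta_k^2<\infty$, and (3.6) holds for all large $k$.

Given $\varepsilon>0$, choose $j$ so large that $\hat E_j\le U_0$, that (3.6) holds for $k\ge j$, and that $\sum_{k\ge j}(c\delta_k^2+\tau_k)<\varepsilon$. The first inequality in (3.6) then gives

$$U_k\le\hat E_k\le e^\varepsilon U_{k-j}\qquad(k\ge j).$$

Since $d(U_{k-j},U_k)\to0$ by (2.3), the proof is complete. □

**Remark 3.6.** The matrices $X_++\Phi^k(E_0)$ are obtained by freezing $\Pi(X)$ and solving a full Riccati equation at each step, as in [12]. Since $U_k\le\Phi^k(E_0)\le E_k$, they satisfy Theorem 3.5 with the same $G$. When $r>0$, this extra work does not even improve the leading constant.

## 4. The exponent in the sublinear case

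Theorem 3.5 reduces the remaining questions to the algebraic equation (3.2). For a subspace $S\subset\mathbb C^n$, let $P_S$ be the orthogonal projection onto $S$. Let $\mathcal H_S$ be the space of Hermitian matrices with range in $S$.

**Definition 4.1.** A subspace $S$ is *invariant* if $FS\subset S$ and $\Pi^*(\mathcal H_S)\subset\mathcal H_S$.

**Lemma 4.2.** *Let $S$ be invariant, $H\in\mathcal H$ and $t>0$.*

1. *$P_S\mathcal L(H)P_S$ and $P_S\Pi(H)P_S$ depend only on $P_SHP_S$. If $HP_S=0$, then $\mathcal L(H)P_S=\Pi(H)P_S=0$.*
2. *The range of an eigenvector $V\ge0$ of $\mathcal L^*+t\Pi^*$ is invariant.*
3. *If $H\ge0$ and $P_S(\mathcal L+t\Pi)(H)x=0$ for all $x\in S\cap\ker H$, then $S\cap\ker H$ is invariant.*
4. *If $\mathcal T(H)P_S=DHP_S=0$, $P_SHP_S\ge0$, and $\operatorname{rank}P_SHP_S=\operatorname{rank}HP_S$, then $HP_S=0$.*

*Proof.* The first part of item 1 holds because $\mathcal L^*$ and $\Pi^*$ preserve $\mathcal H_S$. For the second part, we may assume $H\ge0$ by taking positive and negative parts. Then $\langle P_S,\Pi(H)\rangle=\langle\Pi^*(P_S),H\rangle=0$, so $\Pi(H)P_S=0$. Also $HFP_S=0$.

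In item 2, let $Vx=0$. Then $x^*\Pi^*(V)x=0$, so $\Pi^*(V)x=0$, and hence $VF^*x=0$. Thus the range of $V$ is $F$-invariant and contains the range of $\Pi^*(V)$. Every Hermitian matrix with range in that of $V$ lies between $-cV$ and $cV$, so item 2 follows.

In item 3, for $x\in S\cap\ker H$ we similarly obtain $\Pi(H)x=0$ and $P_SHFx=0$. Since $Fx\in S$, this gives $HFx=0$. If $V\ge0$ has range in $S\cap\ker H$, then $\Pi^*(V)\in\mathcal H_S$ and $\langle\Pi^*(V),H\rangle=0$. So $\Pi^*(V)$ also has range in $S\cap\ker H$.

For item 4, let $K=HP_S(P_SHP_S)^\dagger P_SH\ge0$, where $\dagger$ denotes the Moore–Penrose inverse. Then $DK=0$. The rank condition gives $KP_S=HP_S$ and $S+\ker K=\mathbb C^n$. By item 1, $\mathcal T(K)P_S=0$. For $x\in\ker K$ we have $x^*\mathcal T(K)x=x^*\Pi(K)x\ge0$. Therefore $\mathcal R_0(K)=\mathcal T(K)\ge0$, and $K=0$ by (3.3). □

**Theorem 4.3.** *Assume the hypotheses of Theorem 1.2. The iteration (1.2) converges at least R-linearly if and only if $\mathcal R'_{X_+}+\eta\Pi$ is almost stable for some $\eta>0$. Otherwise $r>0$ and*

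$$2^{1-n}\le2^{1-r}\le\alpha\le1.$$

*Proof.* If $r=0$, then $Z(\eta)=0$ for small $\eta$, and $\mathcal T+\eta\Pi$ is almost stable by Theorem 1.1. Let $r>0$. By Theorem 3.5, it remains to show that $\mathcal T+\eta\Pi$ has a positive eigenvalue for every $\eta>0$, and to estimate $Z=Z(\eta)$.

By Lemma 4.2(3), $\mathcal N$ is invariant. By Lemma 4.2(1), equation (3.2) restricts to an equation of the same form and of size $r$ on $\mathcal H_{\mathcal N^\perp}$. The restriction inherits (3.3) and the almost stability of $\mathcal T$, so Lemma 4.2 applies to it. We may therefore assume $r=n$ and $Z>0$.

Let $S$ be a minimal nonzero invariant subspace. By Lemma 3.1, there is a nonzero $V\ge0$ in $\mathcal H_S$ with $\mathcal T^*(V)=\beta V$ and $\beta\le0$. By minimality, $V$ is positive definite on $S$. So $s=\langle V,Z\rangle$ is comparable to $\|P_SZP_S\|$. From (3.2),

$$\langle V,ZDZ\rangle=\beta s+\eta\langle\Pi^*(V),Z\rangle\le c\eta s. \tag{4.1}$$

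It follows that $P_S\mathcal T(Z)P_S=O(\eta s)$. The bounded semialgebraic function $P_SZP_S/s$ has a nonzero limit $U\ge0$ as $\eta\to0$, and $P_S\mathcal T(U)P_S=0$. By Lemma 4.2(3) and minimality, $U$ is positive definite on $S$. Since $\beta\langle V,U\rangle=\langle V,\mathcal T(U)\rangle=0$, we have $\beta=0$.

If $\Pi^*(V)=0$, then $\Pi(Z)P_S=0$, and (4.1) gives $DZP_S=0$. Thus $\mathcal T(Z)P_S=0$, contrary to Lemma 4.2(4). Hence $\langle\Pi^*(V),U\rangle>0$. For small $\eta$, (4.1) now yields

$$c\eta s\le\langle V,ZDZ\rangle\le\|D\|\,\|Z\|\,s,$$

so $\alpha\le1$.

For any $\eta>0$, the operator $\mathcal T^*+\eta\Pi^*$ has an eigenvector $V_\eta\ge0$ in $\mathcal H_S$. This eigenvector is again positive definite on $S$. Its eigenvalue is $\eta\langle V_\eta,\Pi(U)\rangle/\langle V_\eta,U\rangle>0$. This proves the spectral criterion.

For the lower bound on $\alpha$, associate with each subspace $S'$ the linear space

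$$\mathcal W(S')=\{H\in\mathcal H:\ \mathcal T(H)P_{S'}=DHP_{S'}=0\}.$$

Since $\mathcal T(Z)=ZDZ-\eta\Pi(Z)$, we have

$$\operatorname{dist}(Z,\mathcal W(S'))\le c\,(\|DZP_{S'}\|+\eta). \tag{4.2}$$

We claim that $s=O(\eta)$. If not, then $s/\eta\to\infty$, and (4.1) and (4.2) show that $\operatorname{dist}(Z/s,\mathcal W(S))\to0$. The linear space $P_S\mathcal W(S)P_S$ is closed, so $U=P_SHP_S$ for some $H\in\mathcal W(S)$. This contradicts Lemma 4.2(4), and the claim is proved. By (4.1), $\|DZP_S\|=O(\eta)$.

We finish by facial reduction (cf. [15]). Suppose that $\|DZP_{S'}\|=O(\delta)$, where $\delta=\eta^\theta$ and $0<\theta\le1$. Let $Z'$ be the orthogonal projection of $Z$ onto $\mathcal W(S')$. By (4.2), $Z-Z'=O(\delta)$. Also $\mathcal R_0(Z')=O(\delta)$ and $\mathcal R_0(Z')P_{S'}=0$. There are two cases.

Suppose first that $\mathcal T(H)$ is positive definite on $S'^\perp$ for some $H\in\mathcal W(S')$. This includes the case $S'=\mathbb C^n$. After scaling $H$, we may assume that $\mathcal R_0(H)$ is positive definite on $S'^\perp$. It vanishes on $S'$. By concavity, $\mathcal R_0((1-t)Z'+tH)\ge0$ for $t=c\delta$, with $c$ large and $\eta$ small. Now (3.3) and $Z\ge0$ give $\|Z\|=O(\delta)$.

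Otherwise, separation gives a nonzero $V'\ge0$ in $\mathcal H_{S'^\perp}$ that is orthogonal to $\mathcal T(\mathcal W(S'))$. Then

$$\langle V',ZDZ\rangle=\langle V',\mathcal T(Z-Z')+\eta\Pi(Z)\rangle=O(\delta).$$

We may thus replace $S'$ by the larger space $S'\oplus\operatorname{range}V'$, and $\delta$ by $\delta^{1/2}$.

Starting from $S'=S$ and $\delta=\eta$, the second case occurs at most $r-1$ times. Hence $\|Z\|=O(\eta^{2^{1-r}})$. □

**Remark 4.4.** If $A-DX_+$ is stable and $\mathcal R'_{X_+}$ is singular, the convergence is always sublinear. Indeed, if $\mathcal T+\eta\Pi$ were almost stable, Lemma 3.1 would give $\rho((\mathcal L-\varepsilon I)^{-1}\Pi)<1/(1+\eta)$ for all $\varepsilon>0$. Then $\rho(\mathcal L^{-1}\Pi)<1$, and $\mathcal T$ would be stable. The criterion also explains the linear convergence in [10, Example 3.5], where $\mathcal T$ is singular but remains almost stable when $\Pi$ is slightly enlarged.

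We now show that these restrictions on $\alpha$ are sharp.

**Theorem 4.5.** *For each $n$, only finitely many exponents $\alpha$ occur, and the smallest is $2^{1-n}$. Every rational number in $(0,1]$ occurs for some $n$. The examples can be chosen real, with $A-DX_+$ stable and $\Pi(H)=\sum_jB_j^*HB_j$.*

*Proof.* For fixed $n$, a single first-order formula in the data describes the graph of $z=\operatorname{trace}Z(\eta)$. By quantifier elimination, the graph lies in the zero set of a nonzero polynomial in $(\eta,z)$ whose degree is bounded in terms of $n$. Two of its monomials must have the same order as $\eta\to0$. So $\alpha$ is a ratio of bounded integers, which proves finiteness.

For the examples, let $J$ and $D$ be block diagonal. In a block of size $m$, the matrix $J$ has ones on the superdiagonal and zeros elsewhere, and $D=e_me_m^*$. Let $\Pi_0(H)$ be block diagonal with first block zero. Each later block of $\Pi_0(H)$ is $h\,e_ie_i^*$, where $h$ is the top left entry of the preceding diagonal block of $H$, and $i$ is an index chosen for the block. Set

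$$A=J-\tfrac12I,\qquad C=0,\qquad\Pi(H)=H+\Pi_0(H).$$

Then $\mathcal R(0)=0$. For block diagonal $X$, the operator $\mathcal R'_X$ is block triangular, and it has the spectrum of the Lyapunov operator of $J-DX$. Each block of $(J,D)$ is controllable, so a block diagonal stabilizing matrix exists. By Theorem 1.1, so does an $X_0$ satisfying the hypotheses of Theorem 1.2.

For small $\eta\ge0$, let $Z\ge0$ be the maximal solution of $\mathcal R(Z)+\eta\Pi(Z)=0$. The equation is invariant under complex conjugation and under sign changes of the blocks of coordinates. So $Z$ is real and block diagonal. Each of its blocks $Y=(y_{jl})$ satisfies

$$J^*Y+YJ+\eta Y-Ye_me_m^*Y+w\,e_ie_i^*=0. \tag{4.3}$$

Here $w=0$ in the first block. In later blocks, $w$ is $1+\eta$ times the top left entry of the preceding block.

The closed-loop polynomial of the block is

$$\chi(t)=\det(tI-J+e_me_m^*Y)=t^m+\sum_{j=1}^my_{mj}t^{j-1}.$$

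By almost stability, its zeros satisfy $\operatorname{Re}t\le-\eta/2$. The characteristic polynomial of the Hamiltonian matrix of (4.3) gives the usual factorization

$$\chi(t)\chi(-t-\eta)=\xi^m+w\xi^{i-1},\qquad\xi=-t(t+\eta). \tag{4.4}$$

If $\eta=w=0$, then $\chi(t)=t^m$. Thus $Ye_m=0$ and $J^*Y+YJ=0$, which forces $Y=0$. Going through the blocks in order, we find $X_+=0$. So $A-DX_+$ is stable and $Z=Z(\eta)$.

Take first $n$ blocks of size one. The diagonal entries of $Z$ satisfy $z_1=\eta$ and $z_j^2-\eta z_j=(1+\eta)z_{j-1}$. Therefore $\alpha=2^{1-n}$. This is the chain familiar from [7, 8], and $n=1$ gives $\alpha=1$.

Now let $1\le p<q$ be integers. Take three blocks, of sizes $p$, $p+1$ and $q$, with $i=2$ in the second block and $i=1$ in the third. The zeros of $\chi$ are

$$t=-\eta/2-(\eta^2/4-\xi)^{1/2},$$

where $\xi$ runs over the roots of the right side of (4.4). No such root is a positive real number, and the principal square root is meant. In the first two blocks, the top left entry of (4.3) reads $\eta y_{11}=\chi(0)^2$. As $\eta\to0$, we obtain the following.

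- In the first block, $\chi(t)=(t+\eta)^p$ and $y_{11}=\eta^{2p-1}$.
- In the second block, $w\sim\eta^{2p-1}$. One zero is $-\eta$, and the other $p$ zeros have moduli asymptotic to $w^{1/(2p)}\sim\eta^{1-1/(2p)}$. Hence $y_{11}\sim\eta w\sim\eta^{2p}$.
- In the third block, $w\sim\eta^{2p}$. Each zero is asymptotic to $-\zeta\eta^{p/q}$ for some $\zeta$ with $|\zeta|=1$ and $\operatorname{Re}\zeta>0$.

Since $p/q\le1-1/(2p)$, all the zeros are $O(\eta^{p/q})$. In the third block, their sum has exactly this order. The nonzero entries of $DZ$ are the nonleading coefficients of the three polynomials. So $\|DZ\|$ has exact order $\eta^{p/q}$.

Finally, the map $H\mapsto(\mathcal T(H),DH)$ is injective, by (3.3) applied to $\pm H$. Since $\mathcal T(Z)=o(\|Z\|)$, the norms $\|Z\|$ and $\|DZ\|$ are comparable. Thus $\alpha=p/q$. □

## 5. Improvement of the iteration in the sublinear case

Because $k^\alpha(X_k-X_+)$ has a limit, the leading error term can be removed without knowing $\alpha$ or $W$.

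**Corollary 5.1.** *Let $r>0$ in Theorem 3.5, and put $q_k=\|X_k-X_{2k}\|/\|X_{2k}-X_{4k}\|$. Then $q_k\to2^\alpha$ and*

$$X_{4k}-\frac{X_{2k}-X_{4k}}{q_k-1}=X_++o(k^{-\alpha}).$$

*Proof.* Substitute $X_j=X_++j^{-\alpha}(W+o(1))$ for $j=k,2k,4k$. □

We do not estimate the remainder further, and we have no closed formula for $W$ in general. There is one in the simplest singular case.

**Corollary 5.2.** *Let $r>0$ in Theorem 3.5. Then $\mathcal T(W)=0$. Suppose in addition that $0$ is an algebraically simple eigenvalue of $\mathcal T$, and let $U,V\ge0$ span the kernels of $\mathcal T$ and $\mathcal T^*$, respectively. Then $\alpha=1$ and*

$$W=\frac{\langle V,\Pi(U)\rangle}{\langle V,UDU\rangle}\,U.$$

*Proof.* The first equation in (3.1) can be written as

$$\mathcal T(E_{k+1})+\Pi(\Delta_k)=E_{k+1}DE_{k+1}-\Delta_kD\Delta_k. \tag{5.1}$$

Since $k^\alpha\Delta_k\to0$, we get $\mathcal T(W)=0$.

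If $0$ is simple, then $W$ is a multiple of $U$ and $\langle V,W\rangle>0$. Lemma 4.2(4), with $S=\operatorname{range}V$ and $H=W$, shows that $\kappa=\langle V,WDW\rangle>0$. By (5.1), $\langle V,\Pi(\Delta_k)\rangle\sim\kappa k^{-2\alpha}$. The left side is summable, so $\alpha>1/2$ and

$$\langle V,\Pi(E_k)\rangle\sim\frac{\kappa}{2\alpha-1}\,k^{1-2\alpha}.$$

Since $E_k=O(k^{-\alpha})$, this forces $\alpha\ge1$. Hence $\alpha=1$ and $\langle V,\Pi(W)\rangle=\kappa$, which gives the formula. □

**Example 5.3.** In [10, Example 4.4], $F=\operatorname{diag}(-1,-2)$ and $0$ is a simple eigenvalue of $\mathcal T$. With $U=\operatorname{diag}(0,1)$, one has $\Pi(U)=4U$ and $UDU=U$. By Remark 4.4 and Corollary 5.2,

$$k(X_k-X_+)\to\operatorname{diag}(0,4)$$

for every $X_0$ satisfying the hypotheses of Theorem 1.2. This accounts for the error $4.0049\times10^{-4}$ reported there after $10^4$ steps.

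## References

[1] Bewley, T., Kohlberg, E., The asymptotic theory of stochastic games, *Math. Oper. Res.* **1** (1976), 197-208.

[2] Bochnak, J., Coste, M., Roy, M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] Bolte, J., Gaubert, S., Vigeral, G., Definable zero-sum stochastic games, *Math. Oper. Res.* **40** (2015), 171-191.

[4] Crandall, M. G., Liggett, T. M., Generation of semi-groups of nonlinear transformations on general Banach spaces, *Amer. J. Math.* **93** (1971), 265-298.

[5] Damm, T., Hinrichsen, D., Newton's method for a rational matrix equation occurring in stochastic control, *Linear Algebra Appl.* **332-334** (2001), 81-109.

[6] van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[7] Esparza, J., Kiefer, S., Luttenberger, M., Computing the least fixed point of positive polynomial systems, *SIAM J. Comput.* **39** (2010), 2282-2335.

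[8] Foster, J., Ney, P., Decomposable critical multi-type branching processes, *Sankhyā Ser. A* **38** (1976), 28-37.

[9] Glover, K., All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, *Internat. J. Control* **39** (1984), 1115-1193.

[10] Guo, C.-H., Iterative solution of a matrix Riccati equation arising in stochastic control, *Oper. Theory Adv. Appl.* **130** (2001), 209-221.

[11] Guo, C.-H., Lancaster, P., Analysis and modification of Newton's method for algebraic Riccati equations, *Math. Comp.* **67** (1998), 1089-1105.

[12] Huang, T.-M., Kuo, Y.-C., Li, R.-C., Lin, W.-W., Numerical solutions for stochastic continuous-time algebraic Riccati equations, arXiv:2401.11774, 2024.

[13] Lancaster, P., Rodman, L., *Algebraic Riccati Equations*, Clarendon Press, Oxford, 1995.

[14] Lemmens, B., Nussbaum, R., *Nonlinear Perron-Frobenius Theory*, Cambridge University Press, Cambridge, 2012.

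[15] Sturm, J. F., Error bounds for linear matrix inequalities, *SIAM J. Optim.* **10** (2000), 1228-1248.

[16] Zhou, K., Doyle, J. C., Glover, K., *Robust and Optimal Control*, Prentice Hall, Upper Saddle River, 1996.

2020 Mathematics Subject Classification. Primary 15A24, 65F45; Secondary 14P10, 47H07, 93E20
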